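\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\head}[1]{\par\smallskip\textbf{\emph{#1:}}}

\begin{document}
\title{The Capacity Region of 3-Receiver Dirty-Paper Broadcast Channels with Arbitrary Demands and Receiver Message Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scalar Gaussian broadcast channel with three receivers and a common i.i.d.\ Gaussian interference that is known noncausally to the encoder and to no decoder. Each receiver holds an arbitrary subset of the messages and requests another. We determine the capacity region for every such configuration, all noise variances and every interference power $Q\ge0$. The region is described by nine rate inequalities, parametrized by six affine functions of the signal-to-noise ratio. It is achieved by network coding followed by four Gaussian Gelfand-Pinsker layers. The converse combines the concavity of entropy power with an optimal transport inequality. For private messages and distinct noise variances, we show that known interference causes no loss in exactly 8 of the 64 side information configurations. The case $Q=0$ includes the 12 configurations left open in the literature on the channel without interference.
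\end{abstract}

\section{Introduction}
A downlink transmitter can often exploit two kinds of prior knowledge. Its receivers may already hold some of the messages, as in multiway relaying \cite{gunduz} or caching \cite{man}, which makes network coding useful. The transmitter may also know an interfering signal in advance, which calls for Gelfand-Pinsker or dirty-paper coding \cite{gp,costa83}. This paper determines how the two are best combined when there are three receivers.

Without interference, the Gaussian problem with message side information is solved for two receivers \cite{wu,ks}. For three receivers, Yoo, Liu and Xue \cite{ylx} approximated the capacity region to within a constant gap. With one private message per receiver there are 64 side information configurations. Sima and Chen \cite{sc} gave bounds that meet in 46 of them, and Asadi, Ong and Johnson \cite{aoj} determined the capacity region in 52.

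Without message side information, interference known at the encoder does not reduce the capacity region \cite{kss,steinberg}. Much less is known when both features are present. A network-coded packet must then serve receivers with different noise variances, whereas a dirty-paper code is tuned to one variance. Oechtering and Skoglund \cite{os} studied two receivers that know each other's messages, and found the capacity region when one decoder also knows the state. Further 2-receiver results appear in \cite{aoj2}. Sima and Chen \cite[Sec.~III]{sc} formulated the 3-receiver channel with state and message side information, and gave an inner bound by joint network and Gelfand-Pinsker coding with one auxiliary variable. We know of no published converse that matches such schemes on the Gaussian channel when no decoder knows the state.

In this paper we find the capacity region of the 3-receiver scalar Gaussian channel with a common Gaussian interference of any power $Q\ge0$, known only to the encoder. There may be any finite number of messages, each known to some receivers and requested by others. The coding scheme has four layers, two of which are combined by Marton coding \cite{marton,ss}. For the converse, we attach to any code six concave functions of the signal-to-noise ratio and replace them by six lines that describe a Gaussian scheme with no smaller rates. An optimal transport inequality shows that this scheme uses no more power than the code. We then identify the private-message configurations in which known interference causes no loss. We also show that the inner bound of \cite{sc} is not tight, even for $Q=0$.

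\section{System Model}
The channel outputs are
\begin{equation}\label{channel}
Y_i=X+\sqrt{Q}\,S+Z_i,\qquad i=1,2,3,
\end{equation}
where $S\sim\mathcal N(0,1)$ and $Z_i\sim\mathcal N(0,N_i)$ are independent and i.i.d.\ over time, $Q\ge0$, and $0<N_1\le N_2\le N_3$. Logarithms are to base 2, and $C(x)=\frac12\log(1+x)$.

Let $\cM$ be a finite set. The messages $W_m$, $m\in\cM$, consist of $\lfloor nR_m\rfloor$ uniform bits, and are independent of each other, of $S^n$ and of the noise. For $\mathcal A\subset\cM$ we write $W_{\mathcal A}=(W_m)_{m\in\mathcal A}$ and $R(\mathcal A)=\sum_{m\in\mathcal A}R_m$. The encoder maps $(W_\cM,S^n)$ to an input with $\|X^n\|^2\le nP$, where $P>0$. Receiver $i$ observes $Y_i^n$, knows $W_{\cO_i}$ and must decode $W_{\cD_i}$, where $\cO_i\cap\cD_i=\emptyset$. We assume only that every message is requested by some receiver. The capacity region is the closure of the set of rate tuples for which the average probability of error can be made to vanish.

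When $Q=0$, the sequence $S^n$ is private randomness that can be fixed at its best value, so \eqref{channel} is the ordinary Gaussian broadcast channel. The private-message model of \cite{sc} with routing matrix $(a_{ij})$ is the case $\cM=\{1,2,3\}$, $\cD_i=\{i\}$, $\cO_i=\{j:a_{ij}=1\}$.

\section{Layered Network and Gelfand-Pinsker Coding}
The configuration of demands and side information enters our results only through nine numbers.

\head{Definition 1} Consider six \emph{labels}, partially ordered by
\[
\emptyset\prec\cap\prec 2\prec\cup\prec 1,\qquad \cap\prec3\prec\cup .
\]
Their message sets are $\cM_\emptyset=\emptyset$, $\cM_1=\cM$, $\cM_j=\cO_j\cup\cD_j$ for $j=2,3$, $\cM_\cap=\cM_2\cap\cM_3$ and $\cM_\cup=\cM_2\cup\cM_3$. Let
\[
\cP_2=(\cD_2\cap\cO_3)\setminus(\cO_1\cup\cD_1),\qquad
\cP_3=(\cD_3\cap\cO_2)\setminus(\cO_1\cup\cD_1).
\]
There are nine pairs $(i,a)$ with $i\in\{1,2,3\}$ and $a\prec i$. Their \emph{loads} are
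\begin{equation}\label{load}
\begin{split}
\bar R_{1,\emptyset}&=R(\cM\setminus\cO_1)-\min\{R(\cP_2),R(\cP_3)\},\\
\bar R_{i,a}&=R\big(\cM_i\setminus(\cO_i\cup\cM_a)\big)\quad\text{for }(i,a)\ne(1,\emptyset).
\end{split}
\end{equation}

Note that $\cP_2$ and $\cP_3$ are disjoint subsets of $\cM_\cap$. The code has layers $0,1,2,3$ with auxiliary variables $U_0,\ldots,U_3$. We associate with the labels the sets of layers
\[
\Lambda_\emptyset=\emptyset,\quad\Lambda_\cap=\{0\},\quad\Lambda_2=\{0,2\},\quad\Lambda_3=\{0,3\},\quad
\Lambda_\cup=\{0,2,3\},\quad\Lambda_1=\{0,1,2,3\},
\]
and write $\bU_a=(U_l)_{l\in\Lambda_a}$.

\head{Theorem 1} Let $(U_0,\ldots,U_3,S)$ be a centered Gaussian vector with nonsingular covariance and $\Var(S)=1$. Let $X$ be a linear function of it with $\E X^2\le P$, and put $\Delta=I(U_2;U_3|U_0)$. Suppose that the numbers $r_a$ satisfy
\begin{equation}\label{cover}
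r_\emptyset=0,\qquad r_\cup=r_2+r_3-r_\cap-\Delta,\qquad r_a\ge I(\bU_a;S)\ \text{ for all }a.
\end{equation}
Then a rate tuple lies in the capacity region of \eqref{channel} if
\begin{equation}\label{pack}
\bar R_{i,a}\le I(\bU_i;Y_i|\bU_a)+r_a-r_i\quad\text{for all nine pairs }a\prec i .
\end{equation}
\begin{IEEEproof}
Multiply the rates by $1-\eta$ and add $2\epsilon$ to every $r_a$ with $a\neq\emptyset$. This preserves the equalities in \eqref{cover}. If $\epsilon$ is small enough in terms of $\eta$, then $r_a\ge I(\bU_a;S)+2\epsilon$ for $a\ne\emptyset$, and every inequality in \eqref{pack} with a positive load has slack at least $2\epsilon$. It suffices to meet the power constraint $P+\epsilon$, since appending zero inputs restores the constraint $P$ at a rate loss that vanishes with $\epsilon$.

Define the binning rates $\rho_0=r_\cap$, $\rho_2=r_2-r_\cap$, $\rho_3=r_3-r_\cap$ and $\rho_1=r_1-r_\cup$. They may be negative. Let $\Delta_a=\Delta$ for $a\in\{\cup,1\}$ and $\Delta_a=0$ otherwise. Then
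\[
\rho(\Lambda_a):=\sum_{l\in\Lambda_a}\rho_l=r_a+\Delta_a .
\]

\emph{Network Coding:} Pair as many bits of $W_{\cP_2}$ as possible with bits of $W_{\cP_3}$, and replace each pair by its sum modulo 2. Treat these sums as a new message that is known to nobody and requested by receivers 2 and 3. Each of these two receivers can recover its own bits from the sums. In the new instance, up to $O(1)$ bits, $n\bar R_{i,a}$ is the number of bits in $\cM_i\setminus(\cO_i\cup\cM_a)$ for all nine pairs. There are no such bits if $\bar R_{i,a}=0$. We let receiver $i$ decode all of $W_{\cM_i}$ in the new instance.

\emph{Codebook Generation:} Fix an integer $B\ge\max_l2^{n\rho_l}$. A \emph{path} is a tuple $\pi=(w,k_0,k_1,k_2,k_3)$, where $w$ is a value of all the messages and $k_l\in\{1,\ldots,B\}$. Its \emph{slots} in layers $0,2,3,1$ are, respectively,
\[
(w_{\cM_\cap},k_0),\qquad (w_{\cM_2},k_0,k_2),\qquad (w_{\cM_3},k_0,k_3),\qquad \pi .
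\]
Fill the slots of these layers, in this order, with conditionally independent sequences drawn from the $n$-fold products of $p(u_0)$, $p(u_2|u_0)$, $p(u_3|u_0)$ and $p(u_1|u_0,u_2,u_3)$. Let $\tilde p$ be the resulting density of the four sequences $\bu(\pi)$ on a path. Independently, declare each slot of layer $l$ \emph{active} with probability $2^{n\rho_l}/B$. A path is active if all its slots are. The layers in which two paths have the same slot always form one of the sets $\Lambda_a$, and the two paths then agree in $w_{\cM_a}$.

\emph{Encoding:} We use a likelihood encoder \cite{yag,scp}. With $n$-letter densities, let $\lambda_a=p(\bu_a|s^n)/\tilde p(\bu_a)$. Under $p$, $\log\lambda_a$ is a sum of $n$ i.i.d.\ terms of mean $I(\bU_a;S)+\Delta_a$. Let $\cT$ be the set of $(\bu,s^n)$ for which $\|x^n(\bu,s^n)\|^2\le n(P+\epsilon)$ and
\[
\log\lambda_a\le n\big(I(\bU_a;S)+\Delta_a+\epsilon\big)\quad\text{for all }a\ne\emptyset.
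\]
Then $p(\cT)\to1$. Given $(w,s^n)$, assign to each path with message $w$ the weight
\[
J_\pi=2^{-n\rho(\Lambda_1)}\lambda_1(\bu(\pi),s^n)\,\mathbf 1\{\pi\text{ is active},\ (\bu(\pi),s^n)\in\cT\},
\]
and let $J=\sum_\pi J_\pi$. The encoder selects $\pi$ with probability $J_\pi/J$ and sends $x^n(\bu(\pi),s^n)$. It sends zero if $J=0$.

\emph{Decoding:} Decoder $i$ examines the restrictions of paths to the layers $\Lambda_i$ that are active and agree with $w_{\cO_i}$. Such a candidate passes if
\begin{equation}\label{test}
\log\frac{p(\bu_i|\bu_a,y_i^n)}{\tilde p(\bu_i|\bu_a)}\ge n\big(I(\bU_i;Y_i|\bU_a)+\Delta_i-\Delta_a-\epsilon\big)\quad\text{for all }a\prec i .
\end{equation}
Here the densities refer to the layers $\Lambda_i\setminus\Lambda_a$. The decoder outputs the message of any candidate that passes.

\emph{Analysis of the probability of error:} Fix $w$. We have $\E[J|S^n]=p(\cT|S^n)$. Paths with no common slot have independent weights given $S^n$. If $\pi$ and $\pi'$ share exactly the layers $\Lambda_a\ne\emptyset$, then averaging $\lambda_1(\bu(\pi'),S^n)$ over the other sequences of $\pi'$ gives $\lambda_a$. Summing over such pairs yields
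\[
\Var(J|S^n)\le\sum_{a\ne\emptyset}2^{-n\rho(\Lambda_a)}\,\E_p[\lambda_a\mathbf 1_\cT|S^n]\le5\cdot2^{-n\epsilon}.
\]
Hence $\E|J-1|\to0$. Let $\xi_\pi$ be the probability of error given the codebook, $S^n$ and the selection of $\pi$. The overall probability of error is at most
\begin{equation}\label{plant}
\E|J-1|+\sum_\pi\E[J_\pi\xi_\pi].
\end{equation}
If the indicator of $\cT$ is dropped, $B^4J_\pi$ becomes the density of a new law with respect to the original one. Under the new law, $\pi$ is active, $(\bu(\pi),S^n)\sim p$, and all other slots follow the rules above. So it suffices to bound the probability of error under this law.

The candidate given by $\pi$ passes \eqref{test} with probability tending to one, by the law of large numbers. Now consider candidates with a wrong message that share exactly the layers $\Lambda_a$ with $\pi$, where $a\prec i$. There are none if $\bar R_{i,a}=0$. Otherwise, the expected number of active ones is at most $2^{n(\bar R_{i,a}+\rho(\Lambda_i)-\rho(\Lambda_a))+O(1)}$. Given $\bu(\pi)$ and $Y_i^n$, the unshared sequences of such a candidate have density $\tilde p(\cdot|\bu_a)$, so the ratio in \eqref{test} has mean one. By Markov's inequality, the probability that one of these candidates passes is at most
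\[
2^{n(\bar R_{i,a}+r_i-r_a-I(\bU_i;Y_i|\bU_a)+\epsilon)+O(1)}\le2^{-n\epsilon+O(1)}.
\]
Thus \eqref{plant} tends to zero. Letting $\epsilon$ and then $\eta$ tend to zero completes the proof.
\end{IEEEproof}

\head{Remark 1} A negative binning rate means that most subcodebooks of a layer are empty. The choice of the codewords in the preceding layers then carries information about the messages of that layer. This takes the place of rate splitting and lets one construction serve all configurations.

\section{Inner and Outer Bounds on Capacity Region}
We first derive an explicit inner bound from Theorem 1. We then prove that it is also an outer bound.

\subsection{Inner Bound Achieved by Layered Coding}
By a \emph{line} we mean a function $L(x)=(1+qx)/\sigma$ with $q\ge0$ and $\sigma>0$. We call $q$ its \emph{gain}.

\head{Definition 2} Six lines $L_a(x)=(1+q_ax)/\sigma_a$, one for each label, are \emph{admissible} if the following conditions hold.
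\begin{itemize}
\item[(A1)] $q_1\le q_\cup\le q_j\le q_\cap\le q_\emptyset$ for $j=2,3$, and $\sigma_a\le\sigma_\emptyset=1$ for all $a$.
\item[(A2)] $L_\cap(x)L_\cup(x)\le L_2(x)L_3(x)$ for all real $x$.
\item[(A3)] Let $F$ be the least nonnegative concave function on $[0,q_\emptyset]$ with $F(q_a)\ge\sigma_a$ for all $a$. Then
\[
q_\emptyset+Q-2\sqrt Q\,\Gamma\le P,\qquad\text{where }\ \Gamma=\int_0^{q_\emptyset}\sqrt{F'(q)}\,dq .
\]
\end{itemize}
Let $\cR$ be the set of nonnegative rate tuples such that, for some admissible lines,
\begin{equation}\label{region}
\bar R_{i,a}\le\frac12\log\frac{L_a(1/N_i)}{L_i(1/N_i)}=\frac12\log\frac{\sigma_i(q_a+N_i)}{\sigma_a(q_i+N_i)}\quad\text{for all nine pairs }a\prec i.
\end{equation}

Under (A1), $F$ is piecewise linear and nondecreasing, with $F(q_\emptyset)=1$. Thus $\Gamma$ is a sum of at most six square roots. By the Cauchy-Schwarz inequality,
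\begin{equation}\label{cs}
\int_q^{q'}\sqrt{F'}\le\sqrt{(q'-q)(F(q')-F(q))},\qquad q\le q'.
\end{equation}
For $Q=0$, condition (A3) reads $q_\emptyset\le P$.

\head{Theorem 2} The set $\cR$ is contained in the capacity region of \eqref{channel}.
\begin{IEEEproof}
Fix admissible lines and write $F_a=F(q_a)$. If $q_\cap>q_\cup$, define $\theta_2,\theta_3\in[0,\pi/2]$ by
\[
\sin^2\theta_j=\frac{q_j-q_\cup}{q_\cap-q_\cup}.
\]
Otherwise let $\theta_2=\theta_3=\pi/4$. We claim that
\begin{equation}\label{kappa}
\kappa:=\frac{\sigma_2\sigma_3}{\sigma_\cap\sigma_\cup}\le\sin^2(\theta_2+\theta_3).
\end{equation}
If $q_\cap=q_\cup$, this is (A2) at $x=0$. Otherwise, the substitution $1/x+q_\cup=(q_\cap-q_\cup)y$ and continuity turn (A2) into
\[
(y+\sin^2\theta_2)(y+\sin^2\theta_3)-\kappa y(y+1)\ge0\quad\text{for all real }y.
\]
The discriminant of the left side is $(\kappa-\sin^2(\theta_2+\theta_3))(\kappa-\sin^2(\theta_2-\theta_3))$. It is nonpositive, and $\sin^2(\theta_2-\theta_3)\le\sin^2(\theta_2+\theta_3)$, so \eqref{kappa} follows.

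Let $U_0,U_1,G_1,G_2,G_3$ be independent standard Gaussians, and let $G(\theta)=G_1\cos\theta+G_2\sin\theta$. Set $U_2=G(\theta_2)$ and $U_3=G(-\theta_3)$. For an angle $\psi$ to be chosen, set
\begin{align*}
T&=\sqrt{q_\emptyset-q_\cap}\,U_0+\sqrt{q_\cap-q_\cup}\,G(0)+\sqrt{q_\cup-q_1}\,U_1+\sqrt{q_1}\,G_3,\\
S&=\sqrt{1-F_\cap}\,U_0+\sqrt{F_\cap-F_\cup}\,G(\psi)+\sqrt{F_\cup-F_1}\,U_1+\sqrt{F_1}\,G_3,
\end{align*}
and $X=T-\sqrt Q\,S$. We have $\sin(\theta_2+\theta_3)>0$ by \eqref{kappa}, and $F_1\ge\sigma_1>0$. Hence $(U_0,\ldots,U_3,S)$ is nonsingular and $X$ is a linear function of it. Moreover, $\Var(T|\bU_a)=q_a$ for all $a$, and $\Delta=-\log\sin(\theta_2+\theta_3)$.

Let $r_a=-\frac12\log\sigma_a$ for $a\ne\cup$, and define $r_\cup$ by the equality in \eqref{cover}. Then \eqref{kappa} gives $r_\cup\ge-\frac12\log\sigma_\cup$. Since $Y_i=T+Z_i$, \eqref{region} implies \eqref{pack}.

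For $a\in\{\cap,\cup,1\}$ and every $\psi$ we have $I(\bU_a;S)=-\frac12\log F_a\le r_a$. Consequently, for every $\psi$,
\begin{equation}\label{slack}
I(\bU_2;S)+I(\bU_3;S)=I(\bU_\cap;S)+I(\bU_\cup;S)+\Delta-I(U_2;U_3|U_0,S)\le r_2+r_3 .
\end{equation}
We now choose $\psi$ so that $I(\bU_j;S)\le r_j$ for $j=2,3$ and
\begin{equation}\label{middle}
\sqrt{(q_\cap-q_\cup)(F_\cap-F_\cup)}\,\cos\psi\ge\int_{q_\cup}^{q_\cap}\sqrt{F'} .
\end{equation}

\emph{Case 1:} Both conditions $I(\bU_j;S)\le r_j$ hold at $\psi=0$. We take $\psi=0$, and \eqref{middle} follows from \eqref{cs}.

\emph{Case 2:} One condition fails at $\psi=0$. By symmetry, let it be the one for $j=3$. Then
\[
\Var(S|\bU_3)=F_\cup+(F_\cap-F_\cup)\sin^2(\theta_3+\psi)
\]
is smaller than $\sigma_3$ at $\psi=0$, and it increases to $F_\cap\ge F_3\ge\sigma_3$ at $\psi=\pi/2-\theta_3$. Let $\psi\le\psi_1$ be the angles in this range at which it equals $\sigma_3$ and $F_3$, respectively. At $\psi$ we have $I(\bU_3;S)=r_3$, so \eqref{slack} gives $I(\bU_2;S)\le r_2$. Also
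\[
\cos\psi\ge\cos\psi_1=\cos\theta_3\cos(\theta_3+\psi_1)+\sin\theta_3\sin(\theta_3+\psi_1).
\]
The left side of \eqref{middle} is therefore at least $\sqrt{(q_\cap-q_3)(F_\cap-F_3)}+\sqrt{(q_3-q_\cup)(F_3-F_\cup)}$, and \eqref{middle} again follows from \eqref{cs}.

The left side of \eqref{middle} is one of the four terms of $\E[TS]$. Applying \eqref{cs} to the other three gives $\E[TS]\ge\Gamma$. Hence $\E X^2=q_\emptyset+Q-2\sqrt Q\,\E[TS]\le P$ by (A3), and Theorem 1 applies.
\end{IEEEproof}

\subsection{A Matching Outer Bound on the Capacity Region}
Fix a code of length $n$. In the next three lemmas and in Theorem 3, $X,S,Y_i$ denote vectors of length $n$. Let $T=X+\sqrt Q\,S$ and $V=\E\|T\|^2/n$, and let $Z$ be an independent standard Gaussian vector. Write $x_i=1/N_i$.

\head{Definition 3} The \emph{profile} of the label $a$ is
\[
f_a(x)=2^{\frac2nI(T;\sqrt x\,T+Z\,|\,W_{\cM_a})},\qquad x\ge0 .
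\]

\head{Lemma 1} The profiles have the following properties.
\begin{enumerate}
\item Each $f_a$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, and $1\le f_a(x)\le1+Vx$.
\item If $a\prec b$, then $f_a/f_b$ is nondecreasing and at least one.
\item $f_\cap f_\cup\le f_2f_3$.
\end{enumerate}
\begin{IEEEproof}
Monotonicity and the bounds in 1) are standard. Costa's theorem \cite{costa85} states that, for a random vector $A$ with finite second moment, the entropy power $2^{\frac2nh(A+\sqrt tZ)}/(2\pi e)$ is concave in $t>0$. A weighted geometric mean of positive concave functions is concave, so
\begin{equation}\label{ep}
tf_a(1/t)=\frac1{2\pi e}2^{\frac2nh(T+\sqrt tZ|W_{\cM_a})}
\end{equation}
is concave in $t$. The map $g(t)\mapsto xg(1/x)$ preserves concavity, so $f_a$ is concave on $(0,\infty)$. It is differentiable there by de Bruijn's identity. The bounds show that it is continuous at $0$, with right derivative at most $V$. A differentiable concave function has a continuous derivative, which proves 1).

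For $a\prec b$, the chain rule gives
\begin{equation}\label{ratio}
\frac n2\log\frac{f_a(x)}{f_b(x)}=I(W_{\cM_b};\sqrt x\,T+Z\,|\,W_{\cM_a}).
\end{equation}
This is nonnegative, and it is nondecreasing in $x$ by data processing. Finally, $W_{\cM_2}$ and $W_{\cM_3}$ are independent given $W_{\cM_\cap}$. Hence $I(W_{\cM_2};Y|W_{\cM_\cap})\le I(W_{\cM_2};Y|W_{\cM_3})$ for $Y=\sqrt x\,T+Z$. This says that $f_\cap/f_2\le f_3/f_\cup$.
\end{IEEEproof}

The next lemma replaces all six profiles by lines at once. Comparing one profile with a line is closely related to the single-crossing property of \cite{gwsv}. The difficulty here is to preserve property 3). The point $x^*$ in the proof plays the role of an auxiliary receiver in the sense of \cite{gn}.

\head{Lemma 2} There are lines $L_a$ that satisfy (A1) and (A2), with $q_\emptyset=V$, such that for $i=1,2,3$ and all labels $a$,
\begin{equation}\label{dom}
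L_i(x_i)=f_i(x_i),\qquad L_a\ge f_a\ \text{ on }[0,x_1],\qquad L_a\ge f_1\ \text{ on }[0,\infty).
\end{equation}
\begin{IEEEproof}
A line of gain $q$ has logarithmic derivative $\phi_x(q)=q/(1+qx)$ at $x\ge0$, and this increases with $q$. The tangent of $f_a$ at $x$ lies above $f_a$, and hence above $f_1$. Its gain is
\[
\chi_a(x)=\frac{f_a'(x)}{f_a(x)-xf_a'(x)} .
\]
By property 1), $\chi_a$ is continuous and nonincreasing, with values in $[0,V]$. By property 2), $\chi_a\ge\chi_b$ whenever $a\prec b$.

Let $L_\emptyset(x)=1+Vx$, and for $i=1,2,3$ let $L_i$ be the tangent of $f_i$ at $x_i$. Since $x_2,x_3\le x_1$,
\begin{equation}\label{q1}
q_1\le\chi_\cup(x_1)\le\min\{q_2,q_3\}.
\end{equation}
It remains to choose $L_\cap$ and $L_\cup$. The order of $x_2$ and $x_3$ will not be used, so we may assume that $q_2\le q_3$. Define
\[
x'=\min\{x\in[0,x_1]:\chi_\cup(x)\le q_2\},\qquad
x''=\max\{x\in[0,x_1]:\chi_\cap(x)\ge q_3\}.
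\]
These sets contain $x_2$ and $x_3$, respectively. If $x'>0$, then $\chi_\cup(x')=q_2$. If $x''<x_1$, then $\chi_\cap(x'')=q_3$.

\emph{Case 1:} $x''<x'$. Both of these equalities then hold. Let $L_\cap$ be the tangent of $f_\cap$ at $x''$. It equals $cL_3$, where by Lemma 1
\[
c=\frac{f_\cap(x'')}{L_3(x'')}\le\frac{f_\cap(x'')}{f_3(x'')}\le\frac{f_2(x'')}{f_\cup(x'')}\le\frac{f_2(x')}{f_\cup(x')}\le\frac{L_2(x')}{f_\cup(x')} .
\]
Put $L_\cup=L_2/c$. This line has the same gain as the tangent of $f_\cup$ at $x'$, and it is at least as large at $x'$. Hence $L_\cup\ge f_\cup$. Condition (A2) holds with equality.

\emph{Case 2:} $x'\le x''$. On $[x',x'']$ we have $\chi_\cup\le q_2\le q_3\le\chi_\cap$. On this interval, consider the continuous function
\[
D(x)=\phi_x(\chi_\cup(x))+\phi_x(\chi_\cap(x))-\phi_x(q_2)-\phi_x(q_3).
\]
We have $D(x')\ge0$ if $x'>0$, and $D(x'')\le0$ if $x''<x_1$. We shall choose a point $x^*\in[x',x'']$ and lines $L_\cup,L_\cap$ that agree with $f_\cup,f_\cap$ at $x^*$, such that
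\begin{equation}\label{balance}
\chi_\cup(x^*)\le q_\cup\le q_2\le q_3\le q_\cap\le\chi_\cap(x^*),\qquad
\phi_{x^*}(q_\cup)+\phi_{x^*}(q_\cap)=\phi_{x^*}(q_2)+\phi_{x^*}(q_3).
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $D$ has a zero, let $x^*$ be a zero and take the two tangents at $x^*$.
\item If $D<0$ throughout, then $x'=0$. Take $x^*=0$ and the two tangents there. Then raise the gain of $L_\cup$ to $q_2+q_3-q_\cap\le q_2$, keeping $L_\cup(0)$ fixed. This only raises $L_\cup$ on $[0,\infty)$.
\item If $D>0$ throughout, then $x''=x_1$. Take $x^*=x_1$ and the two tangents there. Then lower the gain of $L_\cap$, keeping $L_\cap(x_1)$ fixed, until the equality in \eqref{balance} holds. This happens at some $q_\cap\ge q_3$, because $q_\cup\le q_2$. The change raises $L_\cap$ on $[0,x_1]$. On $[x_1,\infty)$ we have $L_\cap\ge L_\cup\ge f_1$, because $L_\cap(x_1)\ge L_\cup(x_1)$ and $q_\cap\ge q_\cup$.
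\end{itemize}
In all three, the inequalities in \eqref{dom} hold. At $x^*$ we have $L_\cap L_\cup=f_\cap f_\cup\le f_2f_3\le L_2L_3$. Multiply $L_\cup$ by the constant, at least one, that gives equality at $x^*$. Expanding each line about $x^*$ and using \eqref{balance}, we obtain
\[
(L_2L_3-L_\cap L_\cup)(x)=L_2(x^*)L_3(x^*)\big[\phi_{x^*}(q_2)\phi_{x^*}(q_3)-\phi_{x^*}(q_\cup)\phi_{x^*}(q_\cap)\big](x-x^*)^2 .
\]
The bracket is nonnegative, since its two pairs of factors have the same sum and the first pair lies between the second. This proves (A2).

In both cases, the order of the gains in (A1) follows from the construction and \eqref{q1}. Finally, $1/\sigma_a=L_a(0)\ge f_1(0)=1$.
\end{IEEEproof}

To obtain (A3) we must bound the correlation between $T$ and $S$. The inequality that we need is an integrated form of the dimensional evolution variational inequality for the heat flow \cite{eks}. A closely related inequality appears in \cite{immse}. We include a direct proof.

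\head{Lemma 3} For every $M>0$,
\begin{equation}\label{transport}
\frac1n\E\langle T,S\rangle\le\sqrt{V+M}-\int_0^M\frac{dt}{2\sqrt{tf_1(1/t)}} .
\end{equation}
\begin{IEEEproof}
Fix a value $w$ of all the messages, and let $A$ have the law of $T$ given $w$. For $t>0$, let $A_t=A+\sqrt tZ$ have density $p_t$ and entropy power $e_w(t)$, and put $A_0=A$. Let $c(t)$ be the maximum of $\frac1n\E\langle A_t,G\rangle$ over all couplings of $A_t$ with a standard Gaussian vector $G$, whose density we denote by $\gamma$. Adding independent noise to $A_t$ does not change this expectation, so $c$ is nondecreasing.

Fix $t>0$. The density $p_t$ is positive and has a finite second moment, so the following facts apply. By the Kantorovich-Brenier theorem \cite[Thms.~2.9 and 2.12]{villani}, there is a convex function $\Phi:\mathbb R^n\to\mathbb R$ such that $\nabla\Phi(A_t)$ is standard Gaussian and
\[
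nc(t)=\E\Phi(A_t)+\E\Phi^*(G),
\]
where $\Phi^*$ is the convex conjugate and both expectations are finite. By Alexandrov's theorem, $\Phi$ has a second-order Taylor expansion almost everywhere. By McCann's theorem \cite{mccann}, \cite[Thm.~4.8]{villani}, the Hessian in this expansion satisfies
\begin{equation}\label{ma}
p_t(y)=\gamma(\nabla\Phi(y))\det\nabla^2\Phi(y)\quad\text{for almost every }y.
\end{equation}

Let $0<\delta<t$. Since $\langle y,g\rangle\le\Phi(y)+\Phi^*(g)$, we have $nc(t-\delta)\le\E\Phi(A_{t-\delta})+\E\Phi^*(G)$. The first expectation is finite by Jensen's inequality and an affine lower bound on $\Phi$. Therefore
\[
n\,\frac{c(t)-c(t-\delta)}\delta\ge\int p_{t-\delta}(y)\,\E\Big[\frac{\Phi(y+\sqrt\delta Z)-\Phi(y)-\sqrt\delta\langle\nabla\Phi(y),Z\rangle}\delta\Big]dy .
\]
The expression in brackets is nonnegative by convexity. Let $\delta\to0$ at a point $t$ where $c$ is differentiable. Fatou's lemma, the arithmetic-geometric mean inequality, Jensen's inequality and \eqref{ma} give, in turn,
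\[
2c'(t)\ge\frac1n\E\,\mathrm{tr}\,\nabla^2\Phi(A_t)\ge\E\big[(\det\nabla^2\Phi(A_t))^{1/n}\big]\ge2^{\frac1n\E\log\det\nabla^2\Phi(A_t)}=2^{\frac1n(h(G)-h(A_t))}=\frac1{\sqrt{e_w(t)}} .
\]
As $c$ is nondecreasing, $c(0)\le c(M)-\int_0^Mc'(t)\,dt$. Given $w$, the state $S$ is still standard Gaussian, so $\frac1n\E[\langle T,S\rangle|w]\le c(0)$. By the Cauchy-Schwarz inequality, $c(M)\le(\frac1n\E\|A\|^2+M)^{1/2}$. Now average over $w$ and apply Jensen's inequality to both terms. By \eqref{ep}, $tf_1(1/t)$ is the geometric mean of the $e_w(t)$, and \eqref{transport} follows.
\end{IEEEproof}

\head{Theorem 3} Every achievable rate tuple for \eqref{channel} lies in the closure of $\cR$.
\begin{IEEEproof}
Take a sequence of codes whose probability of error vanishes.

\emph{Step 1: The rates.} We claim that, for some $\delta_n\to0$,
\begin{equation}\label{fano}
n\bar R_{i,a}\le I(W_{\cM_i};Y_i|W_{\cM_a})+n\delta_n\quad\text{for all nine pairs }a\prec i .
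\end{equation}
Suppose that $\cM_a\subset\mathcal A\subset\cM_i$, and that $W_{\cM_i}$ can be reliably decoded from $(Y_i,W_{\mathcal A})$. Fano's inequality and the chain rule give
\[
nR(\cM_i\setminus\mathcal A)-n\delta_n\le I(W_{\cM_i};Y_i|W_{\mathcal A})\le I(W_{\cM_i};Y_i|W_{\cM_a}).
\]
For $i=2,3$, the choice $\mathcal A=\cO_i\cup\cM_a$ proves \eqref{fano}.

For $i=1$, recall that every message is requested by some receiver. Hence
\[
\cO_2\subset\cO_1\cup\cD_1\cup\cP_3,\qquad\cO_3\subset\cO_1\cup\cD_1\cup\cP_2 .
\]
Receiver 1 can simulate either of the other outputs by adding noise. If it is given $W_{\cP_3}$, it can therefore run its own decoder, then decoder 2, which yields $W_{\cP_2}$, and then decoder 3. It thus recovers all the messages. The same holds if it is given $W_{\cP_2}$ instead. For $a\ne\emptyset$ we have $\cP_3\subset\cM_a$, and we take $\mathcal A=\cO_1\cup\cM_a$. For $a=\emptyset$ we take $\mathcal A=\cO_1\cup\cP_j$, where $\cP_j$ is the set of smaller rate. This proves \eqref{fano}.

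Take the lines of Lemma 2. By \eqref{fano}, \eqref{ratio} and \eqref{dom},
\begin{equation}\label{almost}
\max\{\bar R_{i,a}-\delta_n,0\}\le\frac12\log\frac{f_a(x_i)}{f_i(x_i)}\le\frac12\log\frac{L_a(x_i)}{L_i(x_i)} .
\end{equation}

\emph{Step 2: The power.} Let $(v_0,s_0),\ldots,(v_m,s_m)$, with $0=v_0<\cdots<v_m$, be the vertices of the graph of $F$, up to the first one of height $s_m=1$. Each is one of the points $(q_a,\sigma_a)$, except that $(v_0,s_0)$ may be the origin. Since $L_a\ge f_1$ on $[0,\infty)$,
\begin{equation}\label{vertex}
tf_1(1/t)\le(v_k+t)/s_k\quad\text{for all }t>0,\text{ whenever }s_k>0 .
\end{equation}
For $1\le k\le m$, write $F(q)=\beta_k^2(q+t_k)$ on $[v_{k-1},v_k]$, with $\beta_k>0$. The slopes decrease, and $v_k+t_k=s_k/\beta_k^2$ while $v_k+t_{k+1}=s_k/\beta_{k+1}^2$. Hence $0\le t_1\le\cdots\le t_m$, and $t_1=0$ if $s_0=0$. Put $t_0=0$ and $t_{m+1}=M>t_m$. Using \eqref{vertex} with index $k$ on $[t_k,t_{k+1}]$, we get
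\begin{align*}
\int_0^M\frac{dt}{2\sqrt{tf_1(1/t)}}&\ge\sum_{k=0}^m\Big(\sqrt{s_k(v_k+t_{k+1})}-\sqrt{s_k(v_k+t_k)}\Big)\\
&=\sqrt{v_m+M}-\sum_{k=1}^m\frac{s_k-s_{k-1}}{\beta_k}=\sqrt{v_m+M}-\Gamma .
\end{align*}
Substituting this in \eqref{transport} and letting $M\to\infty$ gives $\frac1n\E\langle T,S\rangle\le\Gamma$. Hence
\[
P\ge\frac1n\E\|T-\sqrt Q\,S\|^2\ge q_\emptyset+Q-2\sqrt Q\,\Gamma,
\]
so the lines are admissible.

The loads scale linearly with the rate tuple. By \eqref{almost}, for each $\eta\in(0,1)$ the tuple multiplied by $1-\eta$ satisfies \eqref{region} once $n$ is large. This proves the theorem.
\end{IEEEproof}

Theorems 2 and 3 together give the main result.

\head{Theorem 4} For every $Q\ge0$ and every configuration of demands and side information in Section II, the capacity region of the 3-receiver channel \eqref{channel}, with the state known only at the encoder, is the closure of $\cR$.

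\head{Remark 2} No convex hull appears in Theorem 4, so time sharing is unnecessary. The converse uses only the average power of the code. For $Q=0$, the theorem closes the gap in \cite{ylx} and covers the 12 private-message configurations that remained open after \cite{sc,aoj}.

\smallskip
We can now decide when known interference is harmless, as it is for one receiver \cite{costa83}.

\head{Proposition 1} Let $N_1<N_2<N_3$ and $Q>0$, and consider private messages with routing matrix $(a_{ij})$. The capacity region equals that of the channel without interference if and only if $a_{21}=a_{31}=a_{32}=0$. This condition holds in 8 of the 64 configurations.
\begin{IEEEproof}
The state cannot enlarge the region, since revealing it to the decoders gives the channel without interference. If $a_{21}=a_{31}=a_{32}=0$, the region for $Q=0$ is that of the channel without side information \cite[Thm.~4]{sc}. This region is achievable for every $Q$ \cite{kss,steinberg}.

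Otherwise, some receiver knows the message of a stronger one. Set the remaining rate to zero, rename the stronger and the weaker of these two receivers 1 and 2, and let receiver 3 be idle. For $Q=0$, the lines $L_1=L_\cup=L_2=1$ and $L_3=L_\cap=L_\emptyset=1+Px$ achieve the rate pair with $\bar R_{k,\emptyset}=C(P/N_k)$ for $k=1,2$.

Suppose that this pair lies in the capacity region for some $Q>0$. Apply Theorem 3, replace $\sigma_k$ by $F(q_k)$ and use \eqref{cs}. Since (A3) implies $q_\emptyset\le(\sqrt P+\sqrt Q)^2$, we can pass to a limit. We obtain $0\le q_1\le q_2\le V$ and $0<\sigma_1\le\sigma_2\le1$ with
\[
\frac{\sigma_k(V+N_k)}{q_k+N_k}\ge1+\frac P{N_k}\quad(k=1,2),\qquad V+Q-2\sqrt Q\,\Gamma_0\le P,
\]
where $\Gamma_0=\sqrt{q_1\sigma_1}+\sqrt{(q_2-q_1)(\sigma_2-\sigma_1)}+\sqrt{(V-q_2)(1-\sigma_2)}$.

Fix $k$. With independent standard Gaussian scalars $U$ and $G$, let
\[
T=\sqrt{V-q_k}\,U+\sqrt{q_k}\,G,\qquad S=\sqrt{1-\sigma_k}\,U+\sqrt{\sigma_k}\,G,\qquad X=T-\sqrt Q\,S.
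\]
By the Cauchy-Schwarz inequality, $\E[TS]\ge\Gamma_0$, so $\E X^2\le P$. On the other hand,
\[
C(P/N_k)\le I(U;Y_k)-I(U;S)\le C\big(\Var(X|S)/N_k\big)-I(U;S|Y_k).
\]
Hence $\E X^2=P$, $\E[TS]=\Gamma_0$, $X$ is independent of $S$, and $I(U;S|Y_k)=0$. The variable $U$ lies in the span of $X$ and $S$, so the last condition makes it proportional to $X+\frac P{P+N_k}\sqrt Q\,S$. It follows that
\[
\frac{q_k}{\sigma_k}=\frac{\Var(T|U)}{\Var(S|U)}=Q\Big(\frac{N_k}{P+N_k}\Big)^2,\qquad k=1,2 .
\]
But for $k=2$, the equality $\E[TS]=\Gamma_0$ reads $\sqrt{q_2\sigma_2}=\sqrt{q_1\sigma_1}+\sqrt{(q_2-q_1)(\sigma_2-\sigma_1)}$. This forces $q_1/\sigma_1=q_2/\sigma_2$, which contradicts $N_1<N_2$.
\end{IEEEproof}

As an illustration, take the unresolved example plotted in \cite[Fig.~2]{sc}. There $Q=0$, $P=10$, $(N_1,N_2,N_3)=(0.2,0.5,1)$, $\cO_1=\{3\}$, $\cO_2=\emptyset$ and $\cO_3=\{1\}$. The lines
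\[
L_\emptyset=L_\cap=1+10x,\qquad L_2=5+x,\qquad L_3=1+x,\qquad L_\cup=L_1=1
\]
are admissible, since $L_2L_3-L_\cap L_\cup=(x-2)^2$. They achieve $(R_1,R_2,R_3)=\frac12(\log10,\log3,\log5.5)$. In the inner bound of \cite{sc}, with power split $(P_1,P_2,P_3)$, this value of $R_2$ requires $P_1+P_2\ge1+3P_1$. Then $2^{2R_3}\le11(1+P_1)/(2+3P_1)$, so this value of $R_3$ forces $(P_1,P_2,P_3)=(0,1,9)$. That split allows only $R_1\le\frac12\log8.5$. The inner bound of \cite{sc} is therefore strictly smaller than the capacity region.

\section{Conclusion}
We determined the capacity region of the 3-receiver scalar Gaussian broadcast channel with arbitrary demands, arbitrary message side information and a common Gaussian interference known only to the encoder. One network coding step and four Gaussian layers are optimal in every configuration. With private messages and distinct noise variances, the interference reduces the capacity region exactly when some receiver knows the message of a stronger one. The theorem does not cover channels in which only some decoders observe the interference, or channels with four or more receivers.

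\end{document}
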